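# A short proof of weak convergence for the nonhomogeneous nonlinear oscillator with damping

Claude

*Autonomous unpublished manuscript*

**Abstract:** This note concerns the evolution equation

$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t)$$

in a real Hilbert space $H$, where $\gamma>0$, the operator $A:H\to H$ is $\alpha$-inverse strongly monotone, and $f\in L^1(0,+\infty;H)$. For $\alpha\gamma^2>1$, Djafari Rouhani and Rahimi Piranfar proved that every bounded solution converges weakly to its asymptotic center and that this point is a zero of $A$. They do not assume that a zero exists. We give a short, self-contained proof of their theorem. It uses one estimate for the difference of two solutions, applied first to a time translate of $u$ and then to a constant. A small addition extends the result to $\alpha\gamma^2=1$, below which it fails in general.

**Keywords:** damped nonlinear oscillator, inverse strongly monotone operator, weak convergence, asymptotic center, time translation

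**MSC:** Primary 34G20, 47H05; Secondary 34D05

## 1 Introduction

Throughout, $H$ is a real Hilbert space, $\langle\cdot,\cdot\rangle$ is its inner product and $\|\cdot\|$ is its norm. The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence. Given $\alpha>0$, an operator $A:H\to H$ is $\alpha$-inverse strongly monotone, or $\alpha$-cocoercive, when

$$\langle Ax-Ay,x-y\rangle\ge\alpha\|Ax-Ay\|^2\qquad(x,y\in H).\tag{1.1}$$

By the Cauchy–Schwarz inequality, such an operator is Lipschitz. For a damping coefficient $\gamma>0$, we study the equation

$$\ddot u(t)+\gamma\dot u(t)+Au(t)=f(t),\qquad t\ge0.\tag{1.2}$$

A solution is a curve $u\in C^1([0,+\infty);H)$ with locally absolutely continuous derivative that satisfies (1.2) almost everywhere.

With $f=0$ and a gradient in place of $A$, (1.2) is the heavy ball system. Its trajectories converge weakly when the potential is convex and has a minimizer; see Alvarez [1] and Attouch, Goudou and Redont [2]. Attouch and Maingé [3] allowed an additional $\alpha$-inverse strongly monotone term under the condition $\alpha\gamma^2>1$. Boţ and Csetnek [4] treated inverse strongly monotone operators with time dependent coefficients. The weak convergence theorems of [3, 4] concern homogeneous equations and start from a given equilibrium.

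Djafari Rouhani and Rahimi Piranfar [5, Theorem 2.2] showed that, for $\alpha\gamma^2>1$ and integrable $f$, boundedness of a solution to (1.2) is enough. Most of their proof is spent on finding a substitute for the missing equilibrium. They take a weak cluster point $p$ of the ergodic means of $u$, average an inequality in two time variables, and estimate the resulting terms to reach

$$\langle Au(t),u(t)-p\rangle\ge\alpha\|Au(t)\|^2 .$$

An energy estimate around $p$, a lemma on second order differential inequalities, and separate arguments for the uniqueness and the identification of the limit complete their proof.

In Section 2 we prove the same theorem without constructing such a point. A translate $u(\cdot+h)$ is again a bounded solution with integrable forcing, so it can replace the equilibrium in the energy estimate. This shows that $Au(t+h)-Au(t)\to0$. Since the integrals of $Au$ over intervals are uniformly bounded, it follows that $Au(t)\to0$. The same estimate then shows that every weak cluster point of $u$ is its asymptotic center. In Section 3 we treat the case $\alpha\gamma^2=1$, which the convergence theorems of [3–5] exclude. The results of [5] on the inertial proximal algorithm are independent of (1.2) and are not considered here.

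Several ingredients come from earlier work. Our energy is a multiple of the Lyapunov function in the proof of [3, Theorem 2.1], taken with zero potential and cocoercivity constant $1/\gamma^2$, and evaluated on the difference of two solutions. As in [4], we obtain the convergence of distances directly from that of the energy. The principle that slowly varying increments of a bounded orbit must vanish is familiar from the theory of strongly and firmly nonexpansive iterations; see Bruck and Reich [6] and Djafari Rouhani [7]. The last step is a form of Opial's argument [8]. Our contribution is to apply the energy to time translates, which removes the ergodic part of the proof in [5].

**Definition 1.1** (see [9]). For a bounded curve $u$ in $H$, put $\phi(q)=\limsup_{t\to+\infty}\|u(t)-q\|^2$. The asymptotic center of $u$ is the unique minimizer of $\phi$ on $H$.

## 2 Damped nonlinear oscillator

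Let $A$ satisfy (1.1), and let $u$ be a bounded solution to (1.2) with $f\in L^1(0,+\infty;H)$. Then $Au$ is bounded, and integration of (1.2) gives

$$\dot u(t+h)-\dot u(t)+\gamma\big(u(t+h)-u(t)\big)+\int_t^{t+h}Au(s)\,ds=\int_t^{t+h}f(s)\,ds.\tag{2.1}$$

Hence $\dot u(t+h)-\dot u(t)$ is bounded uniformly in $t\ge0$ and $h\in[0,1]$. Its integral over $h\in[0,1]$ is $u(t+1)-u(t)-\dot u(t)$, so $\dot u$ is bounded. It follows that $Au$ is Lipschitz in $t$. Also, $\dot u$ is uniformly continuous, because $\ddot u$ is the sum of a bounded function and an integrable one.

The following lemma compares two such solutions.

**Lemma 2.1.** *Let $A$ be $\alpha$-inverse strongly monotone with $\alpha\gamma^2>1$. Let $u$ and $v$ be bounded solutions to (1.2) with respective right-hand sides $f,g\in L^1(0,+\infty;H)$. Then $Au(t)-Av(t)\to0$, and $\|u(t)-v(t)\|$ has a limit as $t\to+\infty$.*

*Proof.* Put $w=u-v$, $a=Au-Av$ and $e=f-g$, so that $\ddot w+\gamma\dot w=e-a$. The function

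$$E=\tfrac12\|\gamma w+\dot w\|^2+\tfrac12\|\dot w\|^2$$

satisfies, almost everywhere,

$$\dot E=\langle\gamma w+2\dot w,\,e-a\rangle-\gamma\|\dot w\|^2 .$$

Multiply by $\gamma$, use $\langle w,a\rangle\ge\alpha\|a\|^2$, and complete the square:

$$\gamma\dot E+(\alpha\gamma^2-1)\|a\|^2+\|a+\gamma\dot w\|^2\le\gamma\langle\gamma w+2\dot w,\,e\rangle.\tag{2.2}$$

The right-hand side is integrable, since $w$ and $\dot w$ are bounded. As $E\ge0$, we conclude that $E$ has a finite limit and that $a$ and $a+\gamma\dot w$ are square integrable.

These two functions are also uniformly continuous, so they tend to zero. (This is Barbălat's lemma: otherwise the norm would exceed a fixed positive number on infinitely many disjoint intervals of a fixed length.) Thus $a\to0$ and $\dot w\to0$, and $\gamma^2\|w\|^2=2E+o(1)$ converges. $\square$

We can now prove [5, Theorem 2.2].

**Theorem 2.2.** *Suppose that $A$ is $\alpha$-inverse strongly monotone, $\alpha\gamma^2>1$ and $f\in L^1(0,+\infty;H)$. A solution $u$ to (1.2) is bounded if and only if it converges weakly to a point of $A^{-1}(0)$. In that case the limit is the asymptotic center of $u$, and $Au(t)\to0$.*

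*Proof.* A continuous curve on $[0,+\infty)$ with a weak limit is bounded, by the uniform boundedness principle. Conversely, let $u$ be bounded.

For each $h\ge0$, Lemma 2.1 with $v=u(\cdot+h)$ and $g=f(\cdot+h)$ gives $Au(t+h)-Au(t)\to0$. By (2.1), there is a constant $K$ such that $\|\int_t^{t+T}Au(s)\,ds\|\le K$ for all $t,T\ge0$. Therefore

$$T\|Au(t)\|\le K+\int_0^T\|Au(t+h)-Au(t)\|\,dh.\tag{2.3}$$

For fixed $T>0$, dominated convergence yields $\limsup_{t\to+\infty}\|Au(t)\|\le K/T$. Since $T$ is arbitrary, $Au(t)\to0$.

Now let $p$ be any weak cluster point of $u$, say $u(t_n)\rightharpoonup p$ with $t_n\to+\infty$. By (1.1),

$$\alpha\|Au(t_n)-Ap\|^2\le\langle Au(t_n)-Ap,\,u(t_n)-p\rangle\to0,$$

so $Ap=0$. Lemma 2.1 with $v\equiv p$ and $g=0$ shows that $\|u(t)-p\|^2\to\phi(p)$. Expanding the square, we get for every $q\in H$

$$\phi(q)\ge\lim_{n\to+\infty}\|(u(t_n)-p)+(p-q)\|^2=\phi(p)+\|p-q\|^2 .$$

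Hence $p$ is the unique minimizer of $\phi$. The bounded curve $u$ thus has its asymptotic center as its only weak cluster point, and so it converges weakly to this point. $\square$

The strong convergence result [5, Theorem 2.3] is an immediate consequence.

**Theorem 2.3.** *In addition to the hypotheses of Theorem 2.2, suppose that $\langle Ax-Ay,x-y\rangle\ge\beta\|x-y\|^2$ for some $\beta>0$ and all $x,y\in H$. Then every bounded solution to (1.2) converges strongly to its asymptotic center $p\in A^{-1}(0)$.*

*Proof.* By Theorem 2.2, $Ap=0$ and $\beta\|u(t)-p\|^2\le\langle Au(t),u(t)-p\rangle\to0$. $\square$

## 3 Oscillator at the damping threshold

When $\alpha\gamma^2=1$, one of the two squares in (2.2) disappears. The remaining one is enough.

**Theorem 3.1.** *Lemma 2.1 and Theorems 2.2 and 2.3 remain true if $\alpha\gamma^2>1$ is replaced by $\alpha\gamma^2=1$, the other hypotheses being unchanged.*

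*Proof.* The two theorems use the condition on $\alpha\gamma^2$ only through Lemma 2.1, so it suffices to prove the lemma. In the notation of its proof, (2.2) still shows that $E$ converges and that $b:=a+\gamma\dot w\to0$. Since $\ddot w=e-b$, Taylor's formula gives, for every $T>0$,

$$\|\dot w(t)\|\le\frac{\|w(t+T)-w(t)\|}{T}+\int_t^{t+T}\|e(s)-b(s)\|\,ds .$$

Let $t\to+\infty$ and then $T\to+\infty$. As $w$ is bounded, we obtain $\dot w\to0$. Hence $a=b-\gamma\dot w\to0$, and $\gamma^2\|w\|^2=2E+o(1)$ converges. $\square$

The criterion of [5] for the existence of a zero also extends to the threshold.

**Theorem 3.2.** *Suppose that $A$ is $\alpha$-inverse strongly monotone, $\alpha\gamma^2\ge1$ and $f\in L^1(0,+\infty;H)$. Then $A$ has a zero if and only if (1.2) has a bounded solution, and in that case all solutions are bounded.*

*Proof.* A bounded solution yields a zero by Theorems 2.2 and 3.1. Conversely, let $Ap=0$. Global solutions exist for all initial data by the Cauchy–Lipschitz theorem; let $u$ be one of them. The derivation of (2.2) did not use boundedness, so we may take $v\equiv p$ and $g=0$ there to get

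$$\dot E\le\big(\|\gamma w+\dot w\|+\|\dot w\|\big)\|f\|\le(1+E)\|f\| .$$

By Gronwall's lemma, $E$ is bounded. So is $u$, because $\gamma\|u-p\|\le\|\gamma w+\dot w\|+\|\dot w\|\le1+E$. $\square$

**Remark 3.3.** Attouch and Maingé [3, Section 2.4] showed by a planar linear example that convergence can fail when $\alpha\gamma^2<1$. The following variant gives a bounded nonconvergent solution for every such pair $\alpha,\gamma>0$. Regard $\mathbb C$ as a real Hilbert space, put $\omega=(1/\alpha-\gamma^2)^{1/2}$, and let $Az=(\omega^2-i\gamma\omega)z$. Then

$$\langle Az,z\rangle=\omega^2|z|^2=\alpha|Az|^2,$$

so (1.1) holds. The periodic curve $u(t)=\exp(i\omega t)$ solves (1.2) with $f=0$.

## 4 Conclusions

For an $\alpha$-inverse strongly monotone operator and an integrable forcing term, the weak convergence of bounded solutions to (1.2) follows from the comparison estimate (2.2) and the elementary inequality (2.3). Time translates take the place of an equilibrium, so neither ergodic means nor a lemma on second order differential inequalities is needed. The method covers the whole range $\alpha\gamma^2\ge1$, which is optimal for this class of operators. It relies on the damping being constant, and it would be interesting to know for which slowly varying damping coefficients it can be adapted.
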